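\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dt}{\Delta t}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bb}{\boldsymbol{b}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{Sharp Lipschitz thresholds of a direct PinT algorithm for semilinear evolution equations of orders one to three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semilinear Schr\"odinger, wave and acoustic equations are natural targets for parallel-in-time (PinT) methods. This paper determines how strong a nonlinearity is tolerated by the direct PinT algorithm of Zhong, Zhao and Shu, which uses $n-1$ central difference steps and one BDF2 step on $[0,T]$. We consider equations of order $d=1,2,3$ with an arbitrarily stiff linear part that has no exponentially growing modes. This part is assumed to be normal if $d=1$ and to have commuting symmetric coefficients if $d\ge2$. We prove that the largest Lipschitz constant for which the all-at-once system is always uniquely solvable has exact order $T^{-d}n^{d-3}$, and that no last step with fixed coefficients gives a better order. If the second half of the scheme may be redesigned for each $n$, the best possible order is $T^{-d}\min\{n^{d-2},1\}$. An explicit four-point last step attains this order and has an eigenvector matrix with $Cond_2(V)=\mathcal O(n^2)$. For $d=2,3$ and Lipschitz constants below $cT^{-d}$, it gives a mesh-independent Newton-type iteration and second-order accuracy for smooth solutions. With the BDF2 step, in contrast, the sine-Gordon equation with zero data has discrete solutions of amplitude at least $1/3$ on certain arbitrarily fine meshes and arbitrarily short time intervals.
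\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

Computing all time levels of an evolution problem together is a way to use processors that a spatial decomposition leaves idle. Iterative parallel-in-time (PinT) methods such as parareal \cite{LMT} and MGRIT \cite{MGRIT} work best for diffusive problems; see the survey \cite{GWZ}. For oscillatory problems, an alternative is the diagonalization technique of Maday and R{\o}nquist \cite{MR}. A discretization of $u'+Au=f$ on $[0,T]$ with $n$ steps is written as $(B\otimes I_x+I_t\otimes A)\bu=\bb$, where $I_x$ and $I_t$ are identity matrices. If $B=VDV^{-1}$ with $D=\mathrm{diag}(z_1,\dots,z_n)$, one computes
\begin{equation}\label{three}
\begin{cases}
\boldsymbol r=(V^{-1}\otimes I_x)\bb, &\text{step-(a)};\\
(z_jI_x+A)w_j=r_j,\quad j=1,\dots,n, &\text{step-(b)};\\
\bu=(V\otimes I_x)\boldsymbol w, &\text{step-(c)}.
\end{cases}
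\end{equation}
The $n$ systems in step-(b) are independent.

With geometrically increasing steps, roundoff confines this method to small $n$ \cite{GHRR}. Liu, Wang, Wu and Zhou \cite{LWWZ} instead used a boundary value method \cite{BT} with a uniform step $\dt=T/n$. It consists of central differences and a last backward Euler step, as in Axelsson and Verwer \cite{AV}. We call its matrix $B_1$. They proved $Cond_2(V)=\mathcal O(n^2)$. Zhong, Zhao and Shu \cite{ZZS} extended the approach to nonlinear equations of orders one to three. They used a last BDF2 step, which goes back to Fox \cite{Fox}, so their matrix is
\begin{equation}\label{B2}
B_2=\frac1{2\dt}\begin{bmatrix}
0&1&&&\\ -1&0&1&&\\ &\ddots&\ddots&\ddots&\\ &&-1&0&1\\ &&1&-4&3
\end{bmatrix},
\end{equation}
and they gave the bound $Cond_2(V)=\mathcal O(n^3)$.

Both papers treat the nonlinearity by the averaged Jacobian iteration of Gander and Halpern \cite{GH}, and refer to the general theory of Newton-type methods \cite{Deu} for its convergence. The hypotheses of that theory involve the inverse of the all-at-once Jacobian. They therefore leave open whether a given nonlinearity can be handled for all $n$ and all spatial meshes. We show that it cannot for equations of orders one and two, even in exact arithmetic, and we determine how much can be gained by changing the final steps.

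Let $\Lambda_d(B)$ be the largest Lipschitz constant of the nonlinearity for which the all-at-once system of every admissible equation of order $d$ is uniquely solvable. Admissibility is defined in Section~\ref{sec2}. It is a stability and symmetry condition on the linear part and does not limit its stiffness. Our contributions are the following.

(I) The threshold $\Lambda_d(B_2)$ has exact order $T^{-d}n^{d-3}$ for $d=1,2,3$, and so has $\Lambda_d(B_1)$. Below a constant multiple of this value the iteration converges from every initial guess. No last step with coefficients independent of $n$ gives a better order.

(II) Suppose that the central differences are kept on the first half of the interval, and arbitrary formulas involving only the second half are used there. Then $\Lambda_d(B)\le CT^{-d}\min\{n^{d-2},1\}$. In particular, no such modification gives a threshold independent of $n$ for first-order equations.

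(III) The bound in (II) is attained by a matrix $B_*$ that differs from $B_2$ only in its last row. It is diagonalizable with $Cond_2(V)=\mathcal O(n^2)$. For $d=2,3$ and Lipschitz constants below $cT^{-d}$, it is second-order accurate for smooth solutions, with no condition linking $\dt$ to the spatial mesh.

(IV) The failure of $B_2$ occurs for standard wave equations. On certain resonant meshes, the undamped sine-Gordon equation with zero data has at least eight nonzero discrete solutions. For a wave equation with an arbitrarily weak time-periodic potential on a sufficiently large cube, the iteration diverges for every large $n$, provided that a spectral discretization in space reaches the frequency $1/\dt$.

Table~\ref{tab} collects the orders.

\begin{table}[h]
\centering
\caption{Exact order of $T^d\Lambda_d(B)$ as $n\to\infty$.}\label{tab}
\begin{tabular}{lccc}
\toprule
&$d=1$&$d=2$&$d=3$\\
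\midrule
$B_1$ and $B_2$ (optimal among fixed last steps)&$n^{-2}$&$n^{-1}$&$1$\\
$B_*$ (optimal in the class of (II))&$n^{-1}$&$1$&$1$\\
\bottomrule
\end{tabular}
\end{table}

The obstruction comes from grid functions of period four, for which the central difference has zero group velocity. The role of such modes at spatial boundaries is classical \cite{GKS,Tref}. Our new last step adapts to the time direction Higdon's idea \cite{Hig} of multiplying boundary operators that each absorb one wave. Spurious solutions of time-stepping schemes are studied in \cite{IPS}, and the use of short-period patterns to reduce a nonlinear scheme exactly is familiar from \cite{Forn}. For the dependence of linear all-at-once matrices on the spatial frequency in a different family of methods, see \cite{BBFGS}. To our knowledge, the orders in Table~\ref{tab} and the matrix $B_*$ are new.

Section~\ref{sec2} describes the algorithm and the new last step. Section~\ref{sec3} estimates the resolvent and the eigenvector matrix. Section~\ref{sec4} proves the sharp thresholds, Section~\ref{sec5} gives the two examples in (IV), and Section~\ref{sec6} draws conclusions.

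\section{The PinT algorithm for semilinear problems}\label{sec2}

Throughout, $n\ge8$, $t_j=j\dt$ and $\ii=\sqrt{-1}$. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

\subsection{The all-at-once system}

For $d\in\{1,2,3\}$ and $u(t)\in\mathbb R^m$, consider
\begin{equation}\label{ode}
u^{(d)}+\sum_{r=0}^{d-1}A_ru^{(r)}+g(t,u)=0,\qquad t\in(0,T],
\end{equation}
with $u(0),\dots,u^{(d-1)}(0)$ given and $A_r\in\mathbb R^{m\times m}$. Source terms are included in $g$. We say that $g$ has \emph{Lipschitz constant $L$} if it is continuous, continuously differentiable in $u$, and $\|\nabla_ug\|_2\le L$ everywhere. The linear part $P(z)=z^dI_x+\sum_{r<d}z^rA_r$ is \emph{admissible} if
\begin{itemize}
\item $\det P(z)\ne0$ for $\Re z>0$, and
\item $A_0$ is normal when $d=1$, and the $A_r$ are symmetric and commute when $d=2,3$.
\end{itemize}
If $A$ is a symmetric positive semidefinite discretization of $-\Delta$, this covers the heat equation, the Schr\"odinger equation in real form, and the wave operators $z^2+az+A$ with $a\ge0$. It also covers $z^3+z^2+Az+A/2$, the linear part of \cite[Example 4]{ZZS}.

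The algorithm replaces each differentiation by the same difference formula. For $\bu=(u_1^\top,\dots,u_n^\top)^\top$, put
\begin{equation}\label{diff}
\bu^{[0]}=\bu,\qquad \bu^{[r+1]}=(B\otimes I_x)\bu^{[r]}-\frac{e_1\otimes u^{(r)}(0)}{2\dt},\quad 0\le r<d,
\end{equation}
where $e_1$ is the first unit vector. Substituting $\bu^{[r]}$ for $u^{(r)}$ in \eqref{ode} gives
\begin{equation}\label{aao}
\mathbb M\bu+G(\bu)=\bb,\qquad \mathbb M=B^d\otimes I_x+\sum_{r<d}B^r\otimes A_r,\qquad G(\bu)_j=g(t_j,u_j).
\end{equation}
The vector $\bb$ depends linearly on the initial values. For $B=B_2$ and $d=1,2$ this is the system of \cite{ZZS}. For $d=3$ their system is \eqref{aao} multiplied by $B\otimes I_x+I_t\otimes A_2$. Admissibility implies $A_2\ge0$, so this factor is invertible by Theorem~\ref{thm:res} below.

The simplified Newton iteration (SNI) of \cite{GH,LWWZ,ZZS} is
\begin{equation}\label{sni}
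(\mathbb M+I_t\otimes J_k)\bu^{k+1}=\bb+(I_t\otimes J_k)\bu^k-G(\bu^k),\qquad J_k=\frac1n\sum_{j=1}^n\nabla_ug(t_j,u_j^k).
\end{equation}
Each iteration is carried out as in \eqref{three}, with the matrices $P(z_j)+J_k$ in step-(b).

We define $\Lambda_d(B)$ as the supremum of all $L\ge0$ such that \eqref{aao} has exactly one solution for every $m$, every admissible $P$ of degree $d$, every $g$ with Lipschitz constant $L$, and all initial values. If there is no such $L$, we put $\Lambda_d(B)=0$. For comparison, backward Euler time stepping is uniquely solvable whenever $L<T^{-d}n^d$, because admissibility gives $\|P(1/\dt)^{-1}\|_2\le\dt^d$.

\subsection{The last step}

Let $q(y)=\sum_{l=0}^s\alpha_ly^l$ be a real monic polynomial with $2\le s\le n$, and put $N=n+1-s$. Define an extra value $u_{n+1}$ by
\begin{equation}\label{ell}
\ell(u):=\sum_{l=0}^s\alpha_lu_{N+l}=0.
\end{equation}
The matrix $B$ associated with $q$ is given by $(Bu)_j=(u_{j+1}-u_{j-1})/(2\dt)$ for $1\le j\le n$, with $u_0=0$. Every real formula for the last row that uses $u_N,\dots,u_n$ arises in this way. The matrices $B_1$ and $B_2$ belong to $q=(y-1)^2$ and $q=(y-1)^3$.

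We define $B_*$ by
\begin{equation}\label{qstar}
q(y)=(y-1)^2(y^2-2\sigma y+1),\qquad \sigma=1/n .
\end{equation}
Its last step is
\begin{equation}\label{last}
u'(t_n)\approx\frac{(2+2\sigma)u_n-(3+4\sigma)u_{n-1}+(2+2\sigma)u_{n-2}-u_{n-3}}{2\dt},
\end{equation}
which is exact for affine functions. The two new zeros $\sigma\pm\ii\sqrt{1-\sigma^2}$ lie at distance about $1/n$ from the points $\pm\ii$, which represent period four.

\section{The resolvent and the spectral decomposition of $B$}\label{sec3}

In this section $B\in\{B_1,B_2,B_*\}$, $\mathcal B=\dt B$ and $\sigma=1/n$. In all three cases $s\le4$, $N\ge n/2$ and $\|\mathcal B\|_\infty\le5$. Every zero $\zeta$ of $q$ satisfies $|\zeta|=1$ and $\Re\zeta>0$. Sums and products over $\zeta$ count multiplicities.

For $\lambda\in\mathbb C$, define $y$ and $w$ by
\[
y+w=2\lambda,\qquad yw=-1,\qquad |y|\le1\le|w|.
\]
The sequence $\phi_j=\sum_{l=0}^{j-1}y^lw^{j-1-l}$ solves $\phi_{j+1}-2\lambda\phi_j-\phi_{j-1}=0$ with $\phi_0=0$ and $\phi_1=1$. Up to powers of $\ii$, these are the Chebyshev polynomials used in \cite{LWWZ,ZZS}. The eigenvalues of $\mathcal B$ are therefore the zeros of $\chi(\lambda):=\ell(\phi)$, a polynomial of degree $n$, and
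\begin{equation}\label{chi}
(y-w)\chi(\lambda)=y^Nq(y)-w^Nq(w).
\end{equation}
This description of the eigenvalues holds for every $q$. We write
\[
\delta=|1+y^2|=|y|\,|y-w|,\qquad \varepsilon=\delta+\sigma\le3 .
\]
If $|\lambda|\le6$, then $|w|\le13$ and $|y|\ge1/13$, so bounded powers of $|y|$ can be absorbed into constants.

\begin{lemma}\label{lem:green}
Let $|\lambda|\le6$. For $1\le k\le n$ and $0\le j\le n+1$, put $v_j^k=2(-1)^{k+1}\phi_{\min(j,k)}y^{\max(j,k)}$. Then
\begin{equation}\label{basic}
|\phi_j|\le\frac{4|w|^{j}}{\varepsilon},\qquad |v_j^k|\le\frac8\varepsilon,\qquad |\ell(v^k)|\le C\Big(1+\frac{|q(y)|}{\varepsilon}\Big).
\end{equation}
If $\chi(\lambda)\ne0$, the entries of $R=(\mathcal B-\lambda I_t)^{-1}$ are
\begin{equation}\label{green}
R_{jk}=v_j^k-\phi_j\,\ell(v^k)/\chi(\lambda).
\end{equation}
\end{lemma}
\begin{proof}
We have $\phi_jy^{j-1}=(-1)^{j-1}\sum_{l<j}(-y^2)^l$. Its modulus is at most $\min\{2n,2/\delta\}\le4/\varepsilon$, which gives the first two bounds.

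For $j\le k$, the identity $\phi_k=y^{k-j}\phi_j+w^j\phi_{k-j}$ gives
\begin{equation}\label{wron}
\phi_ky^j-\phi_jy^k=(-1)^j\phi_{k-j}.
\end{equation}
Thus $v_j^k$ equals $2(-1)^{k+1}\phi_ky^j$ for $j\ge k$, and differs from it by $\pm2\phi_{k-j}$ for $j<k$. Only indices $j\ge N$ occur in $\ell$, and for these $k-j\le3$. Hence $|\ell(v^k)|\le2|\phi_ky^Nq(y)|+C$, and the third bound follows.

Finally, $v^k_0=0$ and $v^k_{j+1}-2\lambda v^k_j-v^k_{j-1}=0$ for $j\ne k$. For $j=k$ this expression is $2(-1)^{k+1}(\phi_ky^{k+1}-\phi_{k+1}y^k)=2$, by \eqref{wron}. Subtracting the multiple of $\phi$ that enforces \eqref{ell} gives \eqref{green}.
\end{proof}

\begin{lemma}\label{lem:geo}
Let $|y|\le1$ and $\Re y\ge0$. Then $\prod_\zeta|y+\bar\zeta|\ge\varepsilon/7$. For $B_*$, one of the zeros with $\Re\zeta=\sigma$ satisfies $|y+\bar\zeta|\le2\varepsilon$.
\end{lemma}
\begin{proof}
Since $|y+1|\ge1$, only $B_*$ needs an argument. By conjugation we may assume $\Im y\ge0$. Take $\zeta=\sigma+\ii\sqrt{1-\sigma^2}$. Then $|y+\zeta|\ge1$, $\delta/2\le|y-\ii|\le\delta$ and $|\ii+\bar\zeta|\le2\sigma$. Consequently
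\[
\varepsilon/7\le\max\{\sigma,\ \delta/2-2\sigma\}\le|y+\bar\zeta|\le\delta+2\sigma\le2\varepsilon.\qedhere
\]
\end{proof}

For $n\times n$ matrices we use the submultiplicative norm $\|Y\|_*=n\max_{j,k}|Y_{jk}|$.

\begin{theorem}\label{thm:res}
Let $\Re z\le0$. Then $B-zI_t$ is invertible, and
\begin{equation}\label{res1}
\|(B-zI_t)^{-1}\|_*\le\begin{cases}CTn^2,&B=B_1,B_2,\\ CTn,&B=B_*.\end{cases}
\end{equation}
If also $\dt|\Im z|\le\nu<1$, then in all three cases
\begin{equation}\label{res2}
\|(B-zI_t)^{-1}\|_*\le CT/(1-\nu^2).
\end{equation}
\end{theorem}
\begin{proof}
Put $\lambda=z\dt$. The norm in question is $T\max|R_{jk}|$. For $|\lambda|\ge6$, a Neumann series gives $|R_{jk}|\le1$. A uniform resolvent bound extends to the imaginary axis by continuity. We may thus assume $|\lambda|\le6$ and $\Re\lambda<0$. Since
\begin{equation}\label{relam}
2\Re\lambda=(1-|y|^{-2})\Re y,
\end{equation}
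we have $|y|<1$, $\Re y>0$ and $\delta>0$.

\textbf{Step 1}: reduce to a scalar estimate. For each zero $\zeta$ of $q$,
\[
|w-\zeta|=|y+\bar\zeta|/|y|,\qquad |y+\bar\zeta|^2-|y-\zeta|^2=4\Re\zeta\,\Re y>0 .
\]
Hence $|q(y)|\le|q(w)|$, and $|q(w)|\ge\varepsilon/7$ by Lemma~\ref{lem:geo}. Put $\rho=|y|^{2N}|q(y)/q(w)|$. For each single zero $\zeta$ we have $\rho\le|y|^{2N}|y-\zeta|/|y+\bar\zeta|$, and so
\begin{equation}\label{rho}
1-\rho\ge\max\Big\{1-|y|^{2N},\ \frac{2\Re\zeta\,\Re y}{|y+\bar\zeta|^2}\Big\}.
\end{equation}
By \eqref{chi}, $|\chi(\lambda)|\ge|w|^{N-1}|q(w)|(1-\rho)/\delta>0$. Lemma~\ref{lem:green} now yields
\begin{equation}\label{Rbound}
|R_{jk}|\le\frac8\varepsilon+\frac{C\delta}{\varepsilon^2(1-\rho)} .
\end{equation}

\textbf{Step 2}: use the zero $\zeta=1$. The identity $1+y^2=1-|y|^2+2y\Re y$ gives
\begin{equation}\label{delta}
\delta\le(1-|y|^2)+2\Re y .
\end{equation}
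By \eqref{rho}, $1-\rho\ge\max\{1-|y|^2,\Re y/2\}\ge\delta/5$. Thus $|R_{jk}|\le C/\varepsilon^2\le Cn^2$. If $|\Im\lambda|\le\nu$, then
\[
\varepsilon^2\ge\delta^2=4|y|^2|\lambda-\ii||\lambda+\ii|\ge c(1-\nu^2).
\]
This proves \eqref{res2} and the first case of \eqref{res1}.

\textbf{Step 3}: use the new zeros. Let $B=B_*$. If $\Re y\ge\delta/4$, then \eqref{rho} with the zero from Lemma~\ref{lem:geo} gives $1-\rho\ge\sigma\delta/(8\varepsilon^2)$. Otherwise $1-|y|^2\ge\delta/2$ by \eqref{delta}, and
\[
1-\rho\ge1-e^{-n\delta/4}\ge\frac{\delta}{\delta+4\sigma}\ge\frac{\sigma\delta}{4\varepsilon^2}.
\]
In both cases \eqref{Rbound} gives $|R_{jk}|\le C/\sigma=Cn$.
\end{proof}

Next we show that $B_*$ can be used in \eqref{three}, with a condition number bound of the order obtained for $B_1$ in \cite{LWWZ}.

\begin{theorem}\label{thm:cond}
The matrix $B_*$ has $n$ distinct eigenvalues. Its eigenvectors can be scaled so that $Cond_2(V)\le Cn^2$.
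\end{theorem}
\begin{proof}
Let $\lambda$ be an eigenvalue of $\mathcal B$. Then $|\lambda|\le5$, and $\Re\lambda>0$ by Theorem~\ref{thm:res}. By \eqref{relam}, $|y|<1<|w|$ and $\Re y<0$. Lemma~\ref{lem:geo}, applied to $-\bar y$, gives $|q(y)|\ge\varepsilon/7$.

\textbf{Step 1}: the eigenvalue is simple. Near $\lambda$ the functions $y$ and $w$ are analytic, with $y'=2y/(y-w)$ and $w'=2w/(w-y)$. For $|\zeta|=1$,
\[
\frac y{y-\zeta}+\frac w{w-\zeta}=\frac{2+2\lambda\zeta}{1+2\lambda\zeta-\zeta^2}=1+\frac{\Re\zeta}{\lambda-\ii\Im\zeta}.
\]
Differentiating \eqref{chi} and using $y^Nq(y)=w^Nq(w)$, we obtain
\[
\chi'(\lambda)=\frac{2y^Nq(y)}{(y-w)^2}\Big(2N+4+\sum_\zeta\frac{\Re\zeta}{\lambda-\ii\Im\zeta}\Big).
\]
Each term of the sum has positive real part. Hence $|\chi'(\lambda)|\ge cn|y|^N|q(y)|/\delta^2>0$, and the $n$ zeros of $\chi$ are distinct.

\textbf{Step 2}: estimate the spectral projector $\Pi_\lambda$. Taking residues in \eqref{green} and using \eqref{basic} gives
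\[
|(\Pi_\lambda)_{jk}|=\frac{|\phi_j||\ell(v^k)|}{|\chi'(\lambda)|}\le\frac{C|w|^{2N}}n .
\]
Thus $\|\Pi_\lambda\|_2\le C|w|^{2N}$. If $|w|\le1+\sigma$, then $|w|^{2N}\le e^2$. Otherwise the two zeros with real part $\sigma$ satisfy $|w-\zeta|\ge\sigma$, and so
\[
|y-\zeta|\le|w+\bar\zeta|\le|w-\zeta|+2\sigma\le3|w-\zeta| .
\]
Also $|y-1|\le2$ and $|\lambda|=|w^2-1|/(2|w|)\le|w-1|$. Therefore $|w|^{2N}=|q(y)/q(w)|\le36/|\lambda|^2$. In both cases $\|\Pi_\lambda\|_2\le C|\lambda|^{-2}$.

\textbf{Step 3}: estimate $Cond_2(V)$. As in \cite{Smith}, scale each column of $V$ to have the same length as the corresponding row of $V^{-1}$. By Schur's inequality,
\[
Cond_2(V)\le\|V\|_F\|V^{-1}\|_F=\sum_\lambda\|\Pi_\lambda\|_2\le C\sum_\lambda|\lambda|^{-2}\le C\|\mathcal B^{-1}\|_F^2 .
\]
The entries of $\mathcal B^{-1}$ are bounded, by \eqref{res2} with $z=0$. The result follows.
\end{proof}

\section{Sharp Lipschitz thresholds}\label{sec4}

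In this section we prove the orders in Table~\ref{tab}. We use the norm $\|\bu\|=\max_j\|u_j\|_2$.

\subsection{Convergence below the threshold}

\begin{theorem}\label{thm:conv}
Let $P$ be admissible of degree $d\in\{1,2,3\}$. Then $\|\mathbb M^{-1}\|\le K$, where
\begin{equation}\label{K}
K=\begin{cases}CT^dn^{3-d},&B=B_1,B_2,\\ CT^d\max\{n^{2-d},1\},&B=B_*.\end{cases}
\end{equation}
If all zeros of $\det P$ satisfy $\dt|\Im z|\le\nu<1$, one may take $K=CT^d(1-\nu^2)^{-d}$ for all three matrices.

Let $g$ have Lipschitz constant $L\le1/(5K)$. Then \eqref{aao} has a unique solution $\bu$. The SNI is well defined for every initial guess, and $\|\bu^k-\bu\|\le2^{-k}\|\bu^0-\bu\|$.
\end{theorem}
\begin{proof}
\textbf{Step 1}: estimate $\mathbb M^{-1}$. A unitary change of basis turns $P$ into $\mathrm{diag}(p_1,\dots,p_m)$. Each $p_l$ is monic, has its zeros in $\Re z\le0$, and is real if $d\ge2$. The $(j,k)$ block of $\mathbb M^{-1}$ has 2-norm $\max_l|(p_l(B)^{-1})_{jk}|$. Hence $\|\mathbb M^{-1}\|\le\max_l\|p_l(B)^{-1}\|_*$.

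Fix $p=p_l$. If all its zeros satisfy $\dt|\Im z|\le\nu$, we factor $p$ and apply \eqref{res2} $d$ times. This proves the assertion involving $\nu$. With $\nu=1/2$ it also proves \eqref{K}, unless some zero has $\dt|\Im z|>1/2$.

In that case, for $d\ge2$, the zeros are this one, its conjugate and, if $d=3$, one real number. Their mutual distances exceed $1/(2\dt)$. For every $d$, partial fractions then give
\[
\|p(B)^{-1}\|_*\le\sum_{p(z)=0}\frac{\|(B-zI_t)^{-1}\|_*}{|p'(z)|}\le d\,(2\dt)^{d-1}\sup_{\Re z\le0}\|(B-zI_t)^{-1}\|_* .
\]
Now \eqref{K} follows from \eqref{res1}.

\textbf{Step 2}: the nonlinear system. The map $\bu\mapsto\mathbb M^{-1}(\bb-G(\bu))$ is a contraction, so there is a unique solution. Since $\|J_k\|_2\le L$, the matrix in \eqref{sni} is invertible. The error $\boldsymbol e^k=\bu^k-\bu$ satisfies
\[
\mathbb M\boldsymbol e^{k+1}=(I_t\otimes J_k)(\boldsymbol e^k-\boldsymbol e^{k+1})-\big(G(\bu^k)-G(\bu)\big).
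\]
Thus $\|\boldsymbol e^{k+1}\|\le\frac15\|\boldsymbol e^{k+1}\|+\frac25\|\boldsymbol e^k\|$, which gives the factor $1/2$.
\end{proof}

Formula \eqref{last} is only first-order consistent. As with the backward Euler last step \cite{AV}, this does not lower the global order.

\begin{theorem}\label{thm:acc}
Let $B=B_*$, let $P$ be admissible of degree $d\in\{2,3\}$, and let $g$ have Lipschitz constant $L\le1/(5K)$, with $K=CT^d$ from \eqref{K}. If the solution of \eqref{ode} belongs to $C^{d+2}[0,T]$, then
\[
\max_j\|u_j-u(t_j)\|_2\le C_T\,\dt^2\Big(\|u\|_{C^{d+2}}+\sum_{r<d}\|A_ru\|_{C^{d+2}}\Big),
\]
where $C_T$ depends only on $T$.
\end{theorem}
\begin{proof}
Let $\hat\bu^{[r]}$ contain the exact values $u^{(r)}(t_j)$. Since $B$ is invertible, there is a vector $\boldsymbol U$ whose differences \eqref{diff} satisfy $\boldsymbol U^{[d]}=\hat\bu^{[d]}$. Put $\boldsymbol\eta^{[r]}=\boldsymbol U^{[r]}-\hat\bu^{[r]}$. Then $\boldsymbol\eta^{[d]}=0$ and
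\[
(B\otimes I_x)\boldsymbol\eta^{[r]}=\boldsymbol\eta^{[r+1]}-\boldsymbol\tau^{[r]},\qquad 0\le r<d,
\]
where $\boldsymbol\tau^{[r]}$ is the truncation error of the difference formulas applied to $u^{(r)}$. It is $\mathcal O(\dt^2)$ in the first $n-1$ rows and $\mathcal O(\dt)$ in the last, so $\sum_j\|\tau_j^{[r]}\|_2\le C_T\dt\|u\|_{C^{d+2}}$.

The entries of $B^{-1}$ have modulus at most $C\dt$, by \eqref{res2}. Downward induction gives $\|\boldsymbol\eta^{[r]}\|\le C_T\dt^2\|u\|_{C^{d+2}}$. Applied to $A_ru$, the same argument gives $\|(I_t\otimes A_r)\boldsymbol\eta^{[r]}\|\le C_T\dt^2\|A_ru\|_{C^{d+2}}$. By \eqref{ode} and \eqref{aao},
\[
\mathbb M(\boldsymbol U-\bu)=\sum_{r<d}(I_t\otimes A_r)\boldsymbol\eta^{[r]}-\big(G(\hat\bu^{[0]})-G(\bu)\big).
\]
Hence $\frac45\|\hat\bu^{[0]}-\bu\|\le\|\boldsymbol\eta^{[0]}\|+K\sum_{r<d}\|(I_t\otimes A_r)\boldsymbol\eta^{[r]}\|$.
\end{proof}

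\subsection{Last steps independent of $n$}

In the next two proofs we identify $\mathbb R^2$ with $\mathbb C$. For real $\omega$, the polynomials
\begin{equation}\label{models}
p(z)=z-\ii\omega,\qquad p(z)=z^2+\omega^2,\qquad p(z)=z(z^2+\omega^2)
\end{equation}
then define admissible linear parts with $m=2$ and $d=1,2,3$.

\begin{theorem}\label{thm:fixed}
Let $B$ belong to a real monic polynomial $q$ that does not depend on $n$. For $d=1,2,3$ and all sufficiently large $n$,
\[
\Lambda_d(B)\le C_q\,T^{-d}n^{d-3}.
\]
In particular, $\Lambda_d(B_1)$ and $\Lambda_d(B_2)$ have exact order $T^{-d}n^{d-3}$.
\end{theorem}
\begin{proof}
Constants in this proof depend on $q$. Write $q(\ii e^{\ii\theta})=\theta^l\gamma(\theta)$ with $\gamma(0)\ne0$. Near zero, $\gamma(\theta)/\gamma(-\theta)=e^{2\ii\beta(\theta)}$ for an analytic function $\beta$ with $\beta(0)=0$. Take $\{y,w\}=\{\ii e^{\pm\ii\theta}\}$ in \eqref{chi}. For small $\theta\ne0$, the number $\ii\cos\theta/\dt$ is an eigenvalue of $B$ if
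\begin{equation}\label{phase}
(-1)^le^{2\ii(N\theta+\beta(\theta))}=1 .
\end{equation}

Choose $k\in\{1,2\}$ with the same parity as $l$. For large $n$, the map $\theta\mapsto(k\pi/2-\beta(\theta))/N$ is a contraction of the disc $|\theta|\le4/N$ into itself. Its fixed point solves \eqref{phase} and satisfies $\theta=k\pi/(2N)+\mathcal O(n^{-2})$. Hence
\[
\Im\cos\theta=-\sin(\Re\theta)\sinh(\Im\theta)=\mathcal O(n^{-3}).
\]
Thus $B$ has an eigenvalue $z_0$ with $|z_0|\le2/\dt$ and $|\Re z_0|\le Cn^{-3}/\dt$.

Take $\omega=\Im z_0$ in \eqref{models}. Then $|p(z_0)|\le Cn^{-3}\dt^{-d}=CT^{-d}n^{d-3}$. With $g(u)=-p(z_0)u$ and zero initial values, every multiple of the eigenvector solves \eqref{aao}. This proves the upper bound. The matching lower bound for $B_1$ and $B_2$ is Theorem~\ref{thm:conv}.
\end{proof}

In this proof $0<\omega\dt<1$ for large $n$. So the condition $\nu<1$, under which Theorem~\ref{thm:conv} gives a threshold independent of $n$, cannot be relaxed to $\nu=1$ for $B_1$ or $B_2$ when $d\le2$. For wave equations, this limit on $\dt$ is half that of the explicit St\"ormer method.

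\subsection{Arbitrary final steps}

\begin{theorem}\label{thm:any}
Let $n\ge100$ and $n'=\lfloor n/2\rfloor$. Let $B\in\mathbb R^{n\times n}$ have the same first $n'-1$ rows as $B_2$, and suppose that $B_{jk}=0$ for $j\ge n'$ and $k<n'-1$. The other entries are arbitrary. Then
\[
\Lambda_d(B)\le CT^{-d}\min\{n^{d-2},1\},\qquad d=1,2,3 .
\]
The matrix $B_*$ belongs to this class and attains the bound up to a constant factor.
\end{theorem}
\begin{proof}
The last assertion follows from Theorem~\ref{thm:conv}. For the bound, take $p$ from \eqref{models}, with $\omega=1/\dt$ if $d\le2$ and $\omega=0$ if $d=3$. It suffices to find a nonzero $u\in\mathbb C^n$ such that
\begin{equation}\label{goal}
|(p(B)u)_j|\le CT^{-d}\min\{n^{d-2},1\}\,|u_j|,\qquad 1\le j\le n .
\end{equation}
Indeed, let $a(t)$ interpolate piecewise linearly the numbers $-(p(B)u)_j/u_j$, with $a(0)=0$ and with the value $0$ where $u_j=0$. For $g(t,v)=a(t)v$ and zero initial values, both $0$ and $u$ solve \eqref{aao}.

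\textbf{Step 1}: the second half. Rows $n',\dots,n$ of $(B-\ii\omega I_t)u=0$ involve only $u_{n'-1},\dots,u_n$. There is one more unknown than there are equations, so they have a nonzero solution. If $u_{n'-1}=u_{n'}=0$, its extension by zero satisfies $(B-\ii\omega I_t)u=0$, and \eqref{goal} holds. Assume from now on that $(u_{n'-1},u_{n'})\ne(0,0)$. Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $0$ for $t\le-1/24$ and $1$ for $t\ge1/24$.

\textbf{Step 2}: the first half for $d=1,2$. Let $\psi$ be the complex affine function with $u_j=\ii^j\psi(j/n')$ for $j=n'-1,n'$. Choose $t_*\in\{1/3,2/3\}$ at which $|\psi|$ is larger, and scale $u$ so that $\psi(t_*)=1$. Then $|\psi'|\le6$. Define
\[
\Psi(t)=\big(1-\vartheta(t-t_*)\big)\frac t{t_*}+\vartheta(t-t_*)\psi(t),\qquad u_j=\ii^j\Psi(j/n')\quad(1\le j\le n').
\]
For $|t-t_*|\le1/12$, both $t/t_*$ and $\psi(t)$ lie within $1/2$ of $1$, so $|\Psi(t)|\ge1/2$. Also $\Psi(0)=0$, $|\Psi''|\le C$, and $\Psi''=0$ for $|t-t_*|\ge1/24$.

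The vector $r=(B-\ii\omega I_t)u$ vanishes for $j\ge n'$. For $j<n'$,
\[
r_j=\frac{\ii^{j+1}}{2\dt}\Big[\Psi\Big(\frac{j+1}{n'}\Big)-2\Psi\Big(\frac j{n'}\Big)+\Psi\Big(\frac{j-1}{n'}\Big)\Big].
\]
The vector $p(B)u$ is $r$ if $d=1$ and $(B+\ii\omega I_t)r$ if $d=2$. In both cases its entries are bounded by $Cn^{-2}\dt^{-d}$. They vanish unless $|j/n'-t_*|\le1/24+2/n'\le1/12$, and at these indices $|u_j|\ge1/2$. This proves \eqref{goal}.

\textbf{Step 3}: the first half for $d=3$. Let $E$ and $O$ be the values of $u$ at the even and the odd index among $n'-1,n'$. Scale $u$ so that $\max\{|E|,|O|\}=1$. For $j\le n'$ put
\[
u_j=\begin{cases}
E\,\vartheta(j/n'-1/3),&j\text{ even},\\
O,&j\text{ odd},\ |O|=1,\\
1+(O-1)\,\vartheta(j/n'-2/3),&j\text{ odd},\ |O|<1 .
\end{cases}
\]
The vector $Bu$ is supported in the two transition zones around $n'/3$ and $2n'/3$. There, $(B^3u)_j$ is a third difference quotient of the values whose index has parity opposite to $j$. Hence $|(B^3u)_j|\le CT^{-3}$. This entry can be nonzero only if $j$ is odd and $|j/n'-1/3|\le1/8$, or if $|O|<1$, $j$ is even and $|j/n'-2/3|\le1/8$. In both cases $|u_j|=1$, which proves \eqref{goal}.
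\end{proof}

\section{Examples}\label{sec5}

The functions $g$ constructed in Section~\ref{sec4} need not be gradients. We now show analytically that $B_2$ also fails for wave equations with a real potential. Both examples rest on one observation: near the frequency $1/\dt$, the scheme behaves like a two-point Dirichlet problem in time.

Let $h(t,X)$ be one of the functions
\[
\mu\sin X\quad(0\le\mu\le1),\qquad\qquad \xi\cos(2\pi t)X\quad(\xi\in\mathbb C,\ |\xi|\le1).
\]
The parameters $a,b$ below are real in the first case and complex in the second. For real $\omega$, put $\kappa=n^2-\omega^2T^2$, and let $X(t;a)$ solve
\begin{equation}\label{shoot}
X''+\kappa X=h(t,X),\qquad X(0)=0,\quad X'(0)=\pi a .
\end{equation}

\begin{lemma}\label{lem:shoot}
Let $|\kappa-\pi^2|\le1$. For $|a|,|b|\le8$ there are a vector $x=(x_1,\dots,x_n)$ and a pair $H(a,b)$, continuous in $(a,b)$, with the following properties. All implied constants are absolute.
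\begin{itemize}
\item[(i)] $x_1=\pi b/n$ and $x_2=-2\pi a/n$. Moreover, $|x_j|=|X(j/n;a)|+\mathcal O(1/n)$ for even $j$, and the same holds with $b$ for odd $j$.
\item[(ii)] $H(a,b)=\big(X(1;a),X(1;b)\big)+\mathcal O(1/n)$.
\item[(iii)] If $H(a,b)=0$, then $T^2\big((B_2^2+\omega^2I_t)x\big)_j+h(j/n,x_j)=0$ for $1\le j\le n$.
\end{itemize}
In the first case $x$ and $H$ are real. In the second, $H$ is linear in $(a,b)$ with coefficients polynomial in $\xi$.
\end{lemma}
\begin{proof}
Put $X_0=0$, $X_2=2\pi a/n$ and $X_1=-X_{-1}=\pi b/n$. Define $X_3,\dots,X_{n+2}$ by
\begin{equation}\label{stormer}
\frac{n^2}4(X_{j+2}-2X_j+X_{j-2})+\kappa X_j=h(j/n,X_j),\qquad 1\le j\le n .
\end{equation}
On the even and on the odd indices, this is St\"ormer's method for \eqref{shoot} with step $2/n$ and parameter $a$ or $b$, respectively. The starting errors are $\mathcal O(n^{-2})$, and the errors $e_j$ satisfy $|e_{j+2}-2e_j+e_{j-2}|\le Cn^{-2}|e_j|+Cn^{-4}$. Summing twice and applying the discrete Gronwall inequality gives $e_j=\mathcal O(1/n)$. Set $x_j=(-1)^{\lfloor j/2\rfloor}X_j$. Then (i) holds, and $x_j+x_{j-2}=\mathcal O(1/n)$.

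Let $\nabla$ denote the backward difference. It follows that $\nabla^3x_j=-2(x_j+x_{j-1})+\mathcal O(1/n)$, and so
\begin{align*}
E_1&:=\nabla^3x_{n+1}=-2(x_n+x_{n+1})+\mathcal O(1/n),\\
E_2&:=\nabla^3x_{n+2}-\nabla^3x_n=4(x_n-x_{n+1})+\mathcal O(1/n).
\end{align*}
The two numbers $-E_1/4\pm E_2/8$ thus equal $x_n$ and $x_{n+1}$ up to $\mathcal O(1/n)$. Multiply them by the signs $(-1)^{\lfloor j/2\rfloor}$ for $j=n,n+1$, and list the one with even index first. This defines $H$ and proves (ii).

Suppose $H=0$, so that $E_1=E_2=0$. Put $v_j=(x_{j+1}-x_{j-1})/(2\dt)$ for $0\le j\le n+1$. Then $x_0=v_0=0$ and $\nabla^3x_{n+1}=\nabla^3v_{n+1}=0$. By \eqref{ell}, $B_2x=v$ and $(B_2^2x)_j=(x_{j+2}-2x_j+x_{j-2})/(4\dt^2)$. Since $h$ is odd in $X$, the equation in (iii) is equivalent to \eqref{stormer}. The last assertions are clear from the construction.
\end{proof}

\noindent\textbf{Example 1.} Consider the sine-Gordon equation
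\begin{equation}\label{sg}
u_{tt}=\Delta u-L\sin u\quad\text{in }(0,2\pi)^2\times(0,T],
\end{equation}
with zero Dirichlet and initial data, so that the exact solution is zero. This is the equation of \cite[Example 2]{ZZS} with a constant coefficient and without the term in $u_t$. We use the five-point Laplacian with mesh size $2\pi/M$, where $M$ is even.

\begin{theorem}\label{thm:sg}
There is an absolute constant $C_0$ with the following property. Suppose that
\begin{equation}\label{reson}
\frac{C_0}n\le LT^2\le1,\qquad \frac{LT^2}3\le n^2-\frac{M^2T^2}{\pi^2}-\pi^2\le\frac{2LT^2}3 .
\end{equation}
Then the all-at-once system of \eqref{sg} with $B=B_2$ has at least eight solutions whose largest entry has modulus at least $1/3$. For each fixed $L>0$, condition \eqref{reson} holds for infinitely many meshes, with $n,M\to\infty$, for every $T$ in a dense $G_\delta$ subset of $(0,L^{-1/2})$.
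\end{theorem}
\begin{proof}
\textbf{Step 1}: reduce to a scalar problem. The grid function $W_{kl}=\sin(k\pi/2)\sin(l\pi/2)$ is an eigenvector of the negative discrete Laplacian with eigenvalue $\omega^2=M^2/\pi^2$. Its values are $0$ and $\pm1$, so $\sin(xW)=(\sin x)W$. Therefore $u_j=x_jW$ solves the full system whenever $x$ satisfies Lemma~\ref{lem:shoot}(iii) with $\mu=LT^2$. By \eqref{reson}, $\kappa=\pi^2+\beta\mu$ with $1/3\le\beta\le2/3$.

\textbf{Step 2}: find sign changes of $X(1;a)$. Variation of constants gives $X(t;a)=a\sin\pi t+r(t)$, where
\[
r(t)=\frac\mu\pi\int_0^t\sin\big(\pi(t-s)\big)\big(\sin X(s;a)-\beta X(s;a)\big)\,ds .
\]
Since $-1/4\le(\sin X)/X\le1$, we have $|\sin X-\beta X|\le\frac{11}{12}|X|$. On $[0,1]$ this yields
\[
\max|r|\le\frac{11}{6\pi^2}\big(|a|+\max|r|\big)\le\frac15\big(|a|+\max|r|\big).
\]
Thus $|r|\le|a|/4$, and $\int_0^1X\sin\pi s\,ds\ge a/2-a/(2\pi)\ge a/3$ for $a>0$. Now $X(1;a)=\mu I(a)/\pi$, where $I(a)=\int_0^1(\sin X-\beta X)\sin\pi s\,ds$. The bounds $|\sin X-X|\le|X|^3/6$ and $|\sin X|\le1$ give, respectively,
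\[
I(1/2)\ge\frac1{18}-\frac2\pi\cdot\frac{(5/8)^3}6>\frac1{40},\qquad I(8)\le\frac2\pi-\frac89<-\frac14 .
\]
As $I$ is odd, $X(1;a)$ alternates in sign at $a=-8,-\frac12,\frac12,8$, and has modulus at least $\mu/(40\pi)$ at these points.

\textbf{Step 3}: solve $H=0$. The four points divide $[-8,8]^2$ into nine rectangles. Let $C_0$ be large. By Lemma~\ref{lem:shoot}(ii), on each rectangle the first component of $H$ has strictly opposite signs on the two sides where $a$ is constant. The second component has the same property on the sides where $b$ is constant. By the Poincar\'e--Miranda theorem \cite{Kulpa}, a continuous map with these sign conditions vanishes inside the rectangle.

The nine zeros give distinct solutions, by Lemma~\ref{lem:shoot}(i). Eight of them have $\max\{|a|,|b|\}\ge1/2$. For these, $\max_j|x_j|\ge3/8-\mathcal O(1/n)\ge1/3$, because $|X(1/2;a)|\ge3|a|/4$ and $n\ge C_0$.

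\textbf{Step 4}: vary $T$. The second condition in \eqref{reson} holds on the nonempty open interval given by
\[
\frac{n^2-\pi^2}{M^2/\pi^2+2L/3}<T^2<\frac{n^2-\pi^2}{M^2/\pi^2+L/3}.
\]
If $n,M\to\infty$ with $\pi n/M\to T_0>0$, these intervals shrink to $T_0$. For each $n_0$, their union over $n\ge n_0$ and even $M$ is therefore open and dense. Baire's theorem completes the proof.
\end{proof}

The order $T^{-2}n^{-1}$ of $\Lambda_2(B_2)$ is thus already reached by the sine-Gordon equation. With $B_*$ and $LT^2\le c$, zero is the only discrete solution on every mesh, by Theorem~\ref{thm:conv}.

\medskip
\noindent\textbf{Example 2.} The second example needs no special choice of $n$. Let $A$ be symmetric positive semidefinite, and consider
\begin{equation}\label{mathieu}
u''+Au+L\cos(2\pi t/T)\,u=f(t),\qquad L>0 .
\end{equation}
Here $J_k=0$. The SNI is a stationary linear iteration with matrix $\mathcal E=-L\,\mathbb M^{-1}(\Gamma\otimes I_x)$, where $\Gamma=\mathrm{diag}(\cos(2\pi j/n))$.

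\begin{theorem}\label{thm:div}
Let $B=B_2$, and let $\eta$ be the distance from $n^2-\pi^2$ to the spectrum of $T^2A$. There are absolute constants $c_0,c,C>0$ such that the following hold.
\begin{itemize}
\item[(i)] If $\eta+1/n\le c_0$, the spectral radius of $\mathcal E$ is at least $cLT^2/(\eta+1/n)$.
\item[(ii)] Let $LT^2\le1$ and $n\ge C/(LT^2)$. On a cube in $\mathbb R^3$ with side $S\ge CL^{-1/2}$, let $A$ be the restriction of $-\Delta$ to the span of finitely many Dirichlet eigenfunctions, including all those with eigenvalue at most $\dt^{-2}$. Then the spectral radius of $\mathcal E$ is at least $2$, so the SNI diverges for almost every initial guess.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\omega^2$ be an eigenvalue of $A$ with $|\kappa-\pi^2|=\eta$, and take $h=\xi\cos(2\pi t)X$ in Lemma~\ref{lem:shoot}. Then $X(t;1)=\sin\pi t+\mathcal O(\eta+|\xi|)$, and
\[
X(1;1)=\frac1\pi\int_0^1\sin(\pi s)\big(\xi\cos2\pi s+\pi^2-\kappa\big)X(s;1)\,ds=-\frac\xi{4\pi}+\mathcal O(\eta+|\xi|^2).
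\]
The $2\times2$ matrix of $H$ is therefore
\[
H_\xi=-\frac\xi{4\pi}I_2+\mathcal O\big(\eta+1/n+|\xi|^2\big).
\]
Consider the circle $|\xi|=C_1(\eta+1/n)$. Choose first $C_1$ large and then $c_0$ small. On this circle the remainder has 2-norm at most $|\xi|/(16\pi)$, so
\[
\big|\det H_\xi-(\xi/4\pi)^2\big|\le\tfrac9{16}\,|\xi/4\pi|^2 .
\]
By Rouch\'e's theorem, $\det H_\xi=0$ for some $\xi$ inside the circle. Lemma~\ref{lem:shoot} gives a vector $x\ne0$ with $T^2(B_2^2+\omega^2I_t)x+\xi\Gamma x=0$. Here $\xi\ne0$, by Theorem~\ref{thm:res}. Hence $LT^2/\xi$ is an eigenvalue of $\mathcal E$.

(ii) By Gauss's three-square theorem, every integer $8k+3$ with $k\ge0$ is a sum of three odd squares. Every number $(\pi/S)^2(8k+3)$ not exceeding $\dt^{-2}$ is therefore an eigenvalue of $A$. It follows that $\eta\le8\pi^2T^2/S^2$, and
\[
\eta+1/n\le\big(8\pi^2/C^2+1/C\big)LT^2 .
\]
For large $C$ the claim follows from (i).
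\end{proof}

When $\eta\le1/n$, the spectral radius has exact order $nLT^2$, since $\|\mathcal E\|\le KL$ by Theorem~\ref{thm:conv}. With $B_*$ it is at most $CLT^2$ for every $A$ and $n$.

\section{Conclusions}\label{sec6}

For stiff semilinear equations, roundoff is not the only restriction on the number of steps in the direct PinT algorithm. Over the admissible class, the BDF2 last step tolerates Lipschitz constants of exact order $T^{-d}n^{d-3}$. Among the three orders treated in \cite{ZZS}, only the third has a threshold independent of $n$. Changing the final steps gains exactly one power of $n$ for $d=1,2$, and formula \eqref{last} achieves this gain with $Cond_2(V)=\mathcal O(n^2)$. This removes the dependence on $n$ for second-order equations. For first-order equations, a threshold independent of $n$ would require a change outside the class of Theorem~\ref{thm:any}.

The thresholds are worst-case statements, attained by undamped linear parts. They do not imply that the particular computations in \cite{LWWZ,ZZS} are affected. Our convergence results assume a globally Lipschitz nonlinearity depending only on $t$ and $u$. Nonlinearities involving derivatives, with bounds uniform in the spatial mesh, are not covered.

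\end{document}
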